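\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\pool}{\mathbin{\square}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{The range of value functions in incomplete markets and
finite-dimensional reductions of the Backward Stochastic PDE
of utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For exponential, power and logarithmic utility the Backward Stochastic PDE of
utility maximization reduces to one BSDE. Take any other strictly concave $C^1$
utility on the line or the half-line, with the Inada conditions and a conjugate
of polynomial growth. We prove that its value functions in incomplete Brownian
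markets with bounded market price of risk fill a ball of $C^s(J)$, for some
finite $s$. Here $J$ is any compact wealth interval, no two points of which are
related by a translation or scaling symmetry of the utility. Every sufficiently
smooth function on $J$ is the initial optimal position in one of these markets.
On the line, under the usual duality assumptions, such a ball is also filled up
to closure by varying a bounded endowment in any fixed continuous market that
has traded and non-traded noise at all times. In both settings, a fixed formula
with $n$ parameters depending continuously on the data has worst-case error at
least $cn^{-s}$. This excludes a reduction to finitely many such BSDEs.
\end{abstract}

\section{Introduction}

Let $(\Omega,\mathcal F,(F_t)_{t\in[0,T]},P)$ be a stochastic basis with the
usual conditions, on which $F_0$ is trivial, $\mathcal F=F_T$ and all local
martingales are continuous. Discounted prices are given by an $\R^d$-valued
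semimartingale $S=S_0+M+\int d\la M\ra\lambda$, where $M$ is a local martingale
and the market price of risk $\lambda$ is $M$-integrable.

By a utility function we mean a strictly concave $C^1$ function $U:D\to\R$,
where $D=\R$ or $D=(0,\infty)$, such that $U'(D)=(0,\infty)$. We put
$I=(U')^{-1}$ and $\wt U(y)=\sup_{x\in D}(U(x)-xy)$, $y>0$, and use the tilde
in the same way for other functions. For a bounded random endowment $H$, with
$H=0$ if $D=(0,\infty)$, the value function is
\begin{equation}\label{val}
V(x)=\sup_\pi E\,U(X_T+H),\qquad X_t=x+\int_0^t\pi_u\,dS_u .
\end{equation}
Each wealth process $X$ is required to stay in some compact subset of $D$.
Since $S$ is continuous, stopping and mixing with the bond show that this gives
the usual supremum over wealth processes that are bounded from below
(nonnegative, if $D=(0,\infty)$).

Mania and Tevzadze \cite{MT10} proved that the conditional version $V(t,x)$ of
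(\ref{val}), when regular enough, satisfies the BSPDE
\begin{equation}\label{pde}
\begin{split}
&dV=\frac{(\varphi'+\lambda V')^Td\la M\ra(\varphi'+\lambda V')}{2V''}
+\varphi\,dM+dL,\\
&V(T,x)=U(x+H),
\end{split}
\end{equation}
where primes denote derivatives in $x$ and $L(\cdot,x)$ is a local martingale
orthogonal to $M$. A second description, due to Horst et al.\ \cite{hor} and
Santacroce and Trivellato \cite{San}, is a fully coupled FBSDE. Its unknowns
are the optimal wealth $X$ and a process $Y$ such that $Y_T=H$ and $U'(X+Y)$ is
a martingale. The two descriptions were connected in \cite{MT18}, where the
decoupling field of the FBSDE was identified as
\begin{equation}\label{dec}
I(V'(t,x))-x .
\end{equation}
For a class of Markovian models this field is constructed directly in
\cite{FI}. In both approaches the basic unknown is a random function of wealth.

For exponential, power and logarithmic utility, which we call {\it classical},
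one has $V(t,x)=\xi_tU(x)$ or $V(t,x)=U(x)+\xi_t$, and (\ref{pde}) becomes a
scalar BSDE for $\xi$ (see \cite{HIM}, \cite{Nu}). It is natural to look for
other utilities for which
\begin{equation}\label{fdr}
V(t,x)=G(t,x,\xi_t),\qquad \xi_t\in\R^n,
\end{equation}
where $\xi$ solves a finite system of BSDEs and $G$ stays the same when the
data ($H$ or $\lambda$) change. If only one kind of risk is present, such
utilities exist. In complete markets $I$ may be any finite sum of negative
powers, and without trading $U$ may be any finite sum of exponential utilities.
We settle the question for incomplete markets by finding out how large the set
of value functions is.

\medskip
{\bf Definition 1.} Put $\vt_hx=x+h$ on $\R$ and $\vt_hx=e^hx$ on $(0,\infty)$.
The length $|J|$ of a compact interval $J=[a,b]$, $a<b$, is the number $h$ with
$\vt_ha=b$. A number $p$ is a {\it period} of $U$ if $U\circ\vt_p=cU+d$ for
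some constants $c,d$. We denote by $p(U)\in[0,\infty]$ the infimum of the
positive periods.
\medskip

Equivalently, $p$ is a period if $(U'\circ\vt_p)/U'$ is constant. So the
periods form a closed subgroup of $\R$, and $p(U)=0$ exactly when $U$ is
classical, up to a positive factor and an additive constant. Typically
$p(U)=\infty$. This is the case, for instance, if the absolute risk aversion
(on $\R$) or the relative risk aversion (on $(0,\infty)$) is strictly monotone.
As $\vt_p$ carries wealth processes to wealth processes, each period gives an
identity
\begin{equation}\label{sym}
V\circ\vt_p=cV+d
\end{equation}
valid for all data. If $|J|\ge p(U)$, it confines the restrictions $V|_J$ to a
closed hyperplane of $C(J)$.

Our first goal is to show that (\ref{sym}) is the only such obstruction. Let
$|J|<p(U)$. In Section 3 we take $D=\R$, make the standard duality assumptions,
and fix a market in which traded and non-traded noise are present at all times.
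Theorem 1 states that, as $H$ varies in a bounded set, the uniform closure of
the functions $V|_J$ contains a ball of $C^s(J)$ for some finite $s$. In
Section 4 we take $H=0$, assume polynomial growth of $\wt U$, and vary a
bounded $\lambda$ in a two-dimensional Brownian filtration. Theorem 2 states
that such a ball is then attained exactly. As a corollary, the initial optimal
position can be any sufficiently smooth function of wealth on $J$, whereas for
classical utilities it is affine.

Our second goal is to rule out (\ref{fdr}). By Theorem 3, in both settings a
non-classical utility admits no such representation if $G$ is locally Lipschitz
in $\xi$, or if $\xi_0$ depends continuously on the data. In the latter case
the worst-case error is at least $cn^{-s}$.

The special role of the classical utilities for myopic investment and for fund
separation goes back to Mossin \cite{Mo} and Cass and Stiglitz \cite{CS}; see
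\cite{SST} for continuous time. The closest results on the functions $V$
themselves concern smoothness. Kramkov and S\^\i rbu \cite{KS} give conditions
for the existence of $V''$. Mostovyi, S\^\i rbu and Zariphopoulou \cite{MSZ}
prove that $V$ is analytic when $I$ is completely monotone and the market is
stochastically dominant, e.g.\ complete (see also \cite{MZ}). For non-constant
relative risk aversion they also construct a market in which $V''$ fails to
exist at a point. The analogue of question (\ref{fdr}) for forward rate
equations was solved by Bj\"ork and Svensson \cite{BS} and by Filipovi\'c and
Teichmann \cite{FT}. Our conclusions are in the spirit of the
Sonnenschein--Mantel--Debreu theorem \cite{De}, with one investor and a fixed
utility.

The proofs use two familiar operations on utilities: averaging over a
background risk \cite{KRW} and optimal sharing \cite{Wi}. Their difference is,
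to second order, the nonlinear term of (\ref{pde}). In Section 2 we use this
term to obtain a density result from the Stone--Weierstrass theorem. We then
alternate the two operations to produce almost step functions, and superpose
the steps. The alternation resembles the staircase laminates of \cite{Fa}, and
the superposition resembles approximation by sigmoids \cite{Cy}.

\section{Families of concave functions closed under two averaging operations}

In this section $\Delta$ is $\R$ or $(0,\infty)$, with the shifts $\vt_h$ of
Definition 1, and $\Delta^*$ is an open interval. Let
$\mathcal U(\Delta,\Delta^*)$ be the class of functions $v\in C^\infty(\Delta)$
with $v''<0$ and $v'(\Delta)=\Delta^*$, and put $I_v=(v')^{-1}$. For $0<q<1$
we consider the {\it mixture} $(1-q)u+qv$ and the {\it pool}
\begin{equation}\label{pool}
(u\pool_qv)(x)=\max\{(1-q)u(a)+qv(b):\ (1-q)a+qb=x\}.
\end{equation}
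The maximum is attained where $u'(a)=v'(b)$, and this common value is
$(u\pool_qv)'(x)$. Hence the inverse of $(u\pool_qv)'$ is $(1-q)I_u+qI_v$, and
both operations preserve the class. We write $\pool$ for $\pool_{1/2}$, and
$[\cS_0]$ for the set of functions obtained from a set $\cS_0$ by finitely many
mixtures and pools.

\medskip
{\bf Definition 2.} A nonempty family $\cS\subset\mathcal U(\Delta,\Delta^*)$
is {\it saturated} if it is closed under mixtures and pools, and the linear
span $\cL$ of $\cS-\cS$ is invariant under all maps
$\phi\mapsto\phi\circ\vt_h$. It {\it separates} a set $K$ if the functions
$v''/u''$, $u,v\in\cS$, separate the points of $K$.
\medskip

Thus $\cS$ fails to separate $x$ and $x'$ exactly when there is $c>0$ with
$v''(x')=cv''(x)$ for all $v\in\cS$. Let $\overline\cL$ be the closure of $\cL$
in $C^\infty(\Delta)$.

\medskip
{\bf Lemma 1.} Let $\cS$ be saturated.

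a) If $\phi,\chi\in\cL$ and $u\in\cS$, then $\phi'\chi'/u''\in\overline\cL$.

b) If $\cS$ separates a compact interval $K'$, then $\cL$ is dense in $C^2(K)$
for every compact interval $K$ in the interior of $K'$.

\medskip
{\it Proof.} a) Let first $\phi\in\cS-u$. For $t\in[0,1]$ put
$$
F(t,x)=(u\pool(u+t\phi))(x)
=\tfrac12\max_b\,[u(x-b)+u(x+b)+t\phi(x+b)].
$$
By the implicit function theorem the maximizer $b(t,x)$ is smooth, with
$b(0,\cdot)=0$ and $\partial_tb(0,\cdot)=-\phi'/(2u'')$. Since
$\partial_tF=\frac12\phi(x+b)$, we get
$$
\partial_t^2F(0,\cdot)=-\frac{(\phi')^2}{4u''}.
$$
This function lies in $\overline\cL$, because $F(t,\cdot)-u\in\cL$ for all $t$.
The set $\cS-u$ is convex and spans $\cL$, so a) follows by polarization.

b) Fix $u\in\cS$ and $\phi\in\cL$. Apply a) with $u$ replaced by the mixture
$u+\sum_{i=1}^kt_i(v_i-u)$, where $v_i\in\cS$ need not be distinct. Taking
$\partial_{t_1}\cdots\partial_{t_k}$ at $t=0$ gives
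$$
\frac{(\phi')^2}{u''}\prod_{i=1}^k\Big(\frac{v_i''}{u''}-1\Big)\in\overline\cL .
$$
So $\overline\cL$ contains $(\phi')^2\mathcal A/u''$, where $\mathcal A$ is the
unital algebra generated by the functions $v''/u''$, $v\in\cS$. By the
Stone--Weierstrass theorem $\mathcal A$ is dense in $C(K')$.

Separation implies that $\cL$ contains a non-constant function. Finitely many
of its shifts $\phi_j$ satisfy $\sum_j(\phi_j')^2>0$ on $K'$. Hence
$\overline\cL$ is dense in $C(K')$. Finally, for a smooth density $\varrho$
supported near $0$, the map $\phi\mapsto\int\varrho(h)\,\phi\circ\vt_h\,dh$
preserves $\overline\cL$ and is continuous from $C(K')$ to $C^2(K)$. Letting
$\varrho$ concentrate at $0$ we obtain density in $C^2(K)$.\qed

\medskip
Density says nothing about the size of the coefficients needed in an
approximation. The next lemma approximates a step at a geometric rate, with a
coefficient that grows only geometrically.

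\medskip
{\bf Lemma 2.} Let $\cS$ be saturated, let $\cL$ be dense in $C^2(K)$ for a
compact interval $K$, and let $O$ be a nonempty open subinterval of $K$. Then
there are a finite set $\cS_0\subset\cS$ and constants $C,\Lambda>1$,
$\theta\in(0,1)$ with the following property. For every $n\ge0$ there exist
$u_n^0,u_n^1\in[\cS_0]$, $z_n\in O$, $a_n\in\R$ and
$0<\kappa_n\le C\Lambda^n$ such that $g_n=\kappa_n(u_n^1-u_n^0)$ satisfies
\begin{equation}\label{step}
\int_K|g_n'|\,dx\le C,\qquad
\int_K\big|g_n-a_n-1_{[z_n,\infty)}\big|\,dx\le C\theta^n .
\end{equation}

{\it Proof.} Since $\cS$ is convex, every element of $\cL$ is a positive
multiple of an element of $\cS-\cS$. By density we can therefore choose
$u,v\in\cS$ such that $u'-v'$ has exactly three zeros in $K$, all simple and
interior, the middle one in $O$, with signs $+,-,+,-$ from left to right.

For $w\in\cS$ let $f_w(x)$ be the optimal argument of $w$ in $(w\pool v)(x)$.
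Then $0<f_w'<2$ and
\begin{equation}\label{fw}
\begin{split}
&(w\pool v)'(x)=w'(f_w(x))=v'(2x-f_w(x)),\\
&f_w^{-1}(a)=\tfrac12\big(a+I_v(w'(a))\big).
\end{split}
\end{equation}
The difference $f_u(x)-x$ has the sign of $u'(x)-v'(x)$, and at a fixed point
$f_u'=2v''/(u''+v'')$. So the middle fixed point is repelling and the other two
are attracting. Surround them, from left to right, by disjoint closed intervals
$B_-,B_0,B_+$ in the interior of $K$, with $B_0\subset O$. If these are short
enough, there are $\gamma\in(0,1)$ and $c>0$ such that for $w=u$

(i) $f_w'<\gamma$ on $B_\pm$ and $f_w'>1/\gamma$ on $B_0$;

(ii) at all points of $K$ that are not interior to these intervals, $f_w(x)-x$
has the sign of $u'(x)-v'(x)$ and $|f_w(x)-x|>c$.

\noindent
By the second formula in (\ref{fw}), for small $\ve$ these properties hold for
all $w$ in
$$
\mathcal N=\{w\in\cS:\|w-u\|_{C^2(K)}\le\ve\}.
$$
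They imply that $f_w$ maps each of $K,B_-,B_+$ into itself and that $f_w^{-1}$
maps $B_0$ into itself. Also, for $w\in\mathcal N$ and $x\in K$, the points
$2x-f_w(x)$ stay in a compact subset of $\Delta$, and the functions $w\pool v$
are bounded in $C^2(K)$. So we can fix $\eta\in(0,1/4]$ such that
$$
\Phi(w)=(1-\eta)u+\eta\,(w\pool v)
$$
maps $\mathcal N$ into itself.

Let $\Psi$ be any composition of $n$ maps $f_w$, $w\in\mathcal N$. The points
sent into $B_0$ by the first $[n/2]$ maps form a subinterval of $B_0$ of
diameter at most $C\gamma^{n/2}$. A point of $K$ to the right of this
subinterval lies to the right of $B_0$ after these steps. By (ii) and
monotonicity it enters $B_+$ after a bounded number of further steps, and the
remaining maps contract $B_+$. The same holds on the left. Hence there are
$z\in B_0$ and $b_\pm\in B_\pm$ with
\begin{equation}\label{psi}
\int_K\big|\Psi(x)-b_-1_{\{x<z\}}-b_+1_{\{x\ge z\}}\big|\,dx\le C\gamma^{n/2}.
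\end{equation}

By density there are $v_0,v_1\in\cS$ with $v_1'>v_0'$ on $K$. Mixing each of
them with $u$, with the same small weight, we obtain $w$ and $w+g$ in
$\mathcal N$ with $g'>0$ on $K$. Put $\cS_0=\{u,v,v_0,v_1\}$. Fix $n$, and for
$k\le n$ define
$$
w_k^0=\Phi^k(w),\qquad w_k^1=\Phi^k(w+\gamma^ng),\qquad
d_k=w_k^1-w_k^0,\qquad f_k^i=f_{w_k^i}.
$$
Suppose that $0\le d_k'\le b$ on $K$. Then $f_k^0\le f_k^1$ on $K$ by
(\ref{fw}). The two expressions for the derivative in (\ref{fw}) give, with a
constant $c_1>0$,
\begin{align*}
d_{k+1}'(x)/\eta&=v'(2x-f_k^1(x))-v'(2x-f_k^0(x))\ge c_1(f_k^1(x)-f_k^0(x)),\\
d_{k+1}'(x)/\eta&=(w_k^1)'(f_k^1(x))-(w_k^0)'(f_k^0(x))\le d_k'(f_k^0(x))\le b.
\end{align*}
By induction, $d_k'$ and $f_k^1-f_k^0$ lie between $0$ and $C\gamma^n\eta^k$ on
$K$. All the maps are $2$-Lipschitz, so the compositions
$\Psi^i=f_0^i\circ\dots\circ f_{n-1}^i$ satisfy
\begin{equation}\label{close}
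|\Psi^1-\Psi^0|\le C\gamma^n\sum_{k<n}(2\eta)^k\le2C\gamma^n\quad\text{on }K.
\end{equation}

The maximizer in one of the pools $w_k^i\pool v$ is admissible in the other.
Therefore
$\frac\eta2\,d_k\circ f_k^0\le d_{k+1}\le\frac\eta2\,d_k\circ f_k^1$, and
$$
g\circ\Psi^0\le\Big(\frac2{\eta\gamma}\Big)^nd_n\le g\circ\Psi^1
\quad\text{on }K.
$$
The middle term is nondecreasing and takes values in $g(K)$. By (\ref{psi}) and
(\ref{close}) it is within $C\gamma^{n/2}$, in $L^1(K)$, of a step function
with a jump $g(b_+)-g(b_-)$ at $z$. This jump is bounded away from zero.
Dividing by it we get (\ref{step}), with $u_n^i=w_n^i$,
$\Lambda=2/(\eta\gamma)$ and $\theta=\gamma^{1/2}$.\qed

\medskip
{\bf Proposition 1.} Let $\cS$ be saturated and separate a neighbourhood of a
compact interval $J$. Then there are an integer $s\ge2$, constants
$\delta,C>0$, a finite set $\cS_0\subset\cS$, functions
$u_k^0,u_k^1\in[\cS_0]$ and weights $\omega_k>0$ with $\sum_{k\ge1}\omega_k=1$,
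such that every $w\in C^s(J)$ has a representation
\begin{equation}\label{rep}
w(x)=\sum_{k\ge1}\int m_k(h)\,(u_k^1-u_k^0)(\vt_hx)\,dh,\qquad x\in J.
\end{equation}
Here the $m_k$ are continuous, vanish outside $[-\delta,\delta]$, depend
linearly on $w$ and satisfy $|m_k|\le C\omega_k\|w\|_{C^s(J)}$.

\medskip
{\it Proof.} For small $\delta$, Lemmas 1 and 2 apply to
$K=\bigcup_{|h|\le\delta}\vt_hJ$. Estimates (\ref{step}) are preserved by the
change of variable $\log x$, and concavity is not used below. So we may assume
that $\vt_hx=x+h$.

Take finitely many points $x_i\in J$ and smooth functions $\chi_i$ supported in
$O_i=(x_i-\delta/2,x_i+\delta/2)$, with $\sum_i\chi_i=1$ on $J$. Lemma 2 with
$O=O_i$ gives $g_{in},z_{in},a_{in},\kappa_{in}$, and we may take $\cS_0$,
$\Lambda$ and $\theta$ independent of $i$. Fix $s\ge2$ with
$\Lambda\theta^{s-1}<1$. Write $\|\cdot\|_r$ for the norm of $C^r(J)$, and fix
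a linear extension operator $w\mapsto\bar w$ which is bounded from $C^r(J)$ to
$C_b^r(\R)$ for all $r\le s$. With $w_i=\chi_i\bar w$, define for $x\in J$
\begin{equation}\label{Pn}
\mathcal P_nw(x)=\sum_i\int w_i'(z_{in}-h)\,g_{in}(x+h)\,dh .
\end{equation}
The integrands vanish for $|h|\ge\delta$. Substitute $\zeta=x+h$. Integration
by parts, and the equality $\int w_i'=0$, give respectively
\begin{align*}
\mathcal P_nw(x)&=\sum_i\int_Kw_i(x+z_{in}-\zeta)\,g_{in}'(\zeta)\,d\zeta,\\
\mathcal P_nw(x)-w(x)&=\sum_i\int_Kw_i'(x+z_{in}-\zeta)
\big(g_{in}-a_{in}-1_{[z_{in},\infty)}\big)(\zeta)\,d\zeta .
\end{align*}
By (\ref{step}), $\|\mathcal P_nw\|_r\le C\|w\|_r$ and
$\|w-\mathcal P_nw\|_{r-1}\le C\theta^n\|w\|_r$ for $1\le r\le s$.

Put $\mathcal R_n=(\mathrm{Id}-\mathcal P_n)^{s-1}$ and
$\mathcal Q_n=\sum_{r=0}^{s-2}(\mathrm{Id}-\mathcal P_n)^r$. Then
$\mathrm{Id}-\mathcal R_n=\mathcal P_n\mathcal Q_n$, and there is $C_*\ge1$,
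independent of $n$, such that
$$
\|\mathcal R_nw\|_s\le C_*\|w\|_s,\quad
\|\mathcal R_nw\|_1\le C_*\theta^{n(s-1)}\|w\|_s,\quad
\|\mathcal Q_nw\|_1\le C_*\|w\|_1 .
$$
Choose an integer $l$ with $C_*(\Lambda\theta^{s-1})^l\le1/2$, and set
$w^{(0)}=w$, $w^{(j+1)}=\mathcal R_{jl}w^{(j)}$. Then
$\|w^{(j+1)}\|_1\le C_*^{j+1}\theta^{jl(s-1)}\|w\|_s$, whence
$$
\Lambda^{jl}\|w^{(j)}\|_1\le C2^{-j}\|w\|_s,\qquad
w=\sum_{j\ge0}\mathcal P_{jl}\mathcal Q_{jl}w^{(j)} .
$$
Insert (\ref{Pn}) in this series and recall that $\kappa_{in}\le C\Lambda^n$.
We obtain (\ref{rep}), with $k$ enumerating the pairs $(i,j)$ and $\omega_k$
proportional to $2^{-j}$.\qed

\section{The range of BSPDE (\ref{pde}) when the endowment varies}

In this section $D=\R$, the market is fixed, and $V^H$ denotes the function
(\ref{val}). Let $\mathcal M\subset L^1$ be the set of densities of absolutely
continuous local martingale measures for $S$. It is convex, and it is closed
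because $S$ is continuous. We make two assumptions.

(A) With $U$ normalized by $U(0)>0$,
$$
\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1<
\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)},
$$
and $E\wt U(\rho)<\infty$ for some strictly positive $\rho\in\mathcal M$.

(B) There is a local martingale $N$ orthogonal to $M$, with $N_0=0$, such that
$\la N\ra$ and $\la M^1\ra$ are strictly increasing on $[0,T]$.

Assumption (A) is the standing assumption of \cite{MT18}. We use the following
known consequences of it (\cite{S1}, \cite{Ow}, \cite{OZ}). If $E\wt U(y\rho)$
is finite for one $y>0$, it is finite for all $y>0$. For bounded $H$ the
function $V^H$ is a utility function on $\R$, and
\begin{equation}\label{dual}
\wt V^H(y)=\min_{\rho\in\mathcal M}E\big[\wt U(y\rho)+y\rho H\big],\qquad y>0,
\end{equation}
where $\wt U(0)=U(\infty)$ and the minimizer is strictly positive. We write
$\rho_t=E(\rho|F_t)$.

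Let $\cC_R$ be the closure of $\{V^H:\|H\|_\infty\le R\}$ under locally uniform
convergence. Every $v\in\cC_R$ is concave and satisfies
\begin{equation}\label{sand}
V^0(x-R)\le v(x)\le V^0(x+R),\qquad v(\cdot+h)\in\cC_{R+|h|}.
\end{equation}

{\bf Lemma 3.} Assume (A) and (B), and let $0<q<1$. There are two families of
events $(A_\ve)_{\ve>0}$ with the following property. For all bounded
$H_0,H_1$, the value function of $H^\ve=H_01_{A_\ve^c}+H_11_{A_\ve}$ converges
locally uniformly, as $\ve\to0$, to $(1-q)V^{H_0}+qV^{H_1}$ for the first
family and to $V^{H_0}\pool_qV^{H_1}$ for the second. Consequently, $\cC_R$ is
closed under mixtures and pools.

\medskip
{\it Proof.} Put $k=q+N/\ve$ in the first case and $k=q+(S^1-S_0^1)/\ve$ in the
second. Let $\tau$ be the minimum of $T$ and the exit time of $k$ from $(0,1)$,
and let $A_\ve=\{k_\tau=1\}$. By (B), $\tau\to0$ a.s., so a.s.\
$k_\tau=1_{A_\ve}$ for small $\ve$. For $\zeta\in L^1$ we have
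$E(\zeta|F_\tau)\to E\zeta$ in $L^1$, and hence
$E(\zeta1_{A_\ve})-P(A_\ve)E\zeta\to0$. The stopped process $k^\tau$ is a
bounded martingale under $P$ in the first case, and under any equivalent local
martingale measure in the second. Taking for $\zeta$ the density of this
measure we get $P(A_\ve)\to q$. Thus
\begin{equation}\label{ind}
E(\zeta1_{A_\ve})\to qE\zeta\qquad\text{for all }\zeta\in L^1 .
\end{equation}

Fix $x$. Put $x_0=x_1=x$ in the first case, and let $(x_0,x_1)$ be the
maximizer in (\ref{pool}) in the second. Put $y_i=(V^{H_i})'(x_i)$, so that
$y_0=y_1$ in the second case. With $q_0=1-q$ and $q_1=q$, we have to prove that
$V^{H^\ve}(x)\to v:=\sum_iq_iV^{H_i}(x_i)$.

Take strategies $\pi^0,\pi^1$ with bounded gains. Follow the wealth process
$x_0+(x_1-x_0)k$ until $\tau$, and then use $\pi^1$ on $A_\ve$ and $\pi^0$ on
$A_\ve^c$. By bounded convergence and (\ref{ind}) the expected utility tends to
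$\sum_iq_iEU(x_i+\int_0^T\pi^idS+H_i)$. Hence $\liminf V^{H^\ve}(x)\ge v$.

For the opposite bound, let $\rho^i$ be the minimizer in (\ref{dual}) for
$(H_i,y_i)$, and let $Z=\mathcal E(-\lambda\cdot M)$. Let $\sigma$ be the
minimum of $\tau$ and the first time one of $Z_t,\rho_t^0,\rho_t^1$ leaves
$(1/2,2)$. Put $j=1_{\{k_\sigma=1\}}$ and
$$
\Gamma_t=Z_t\big(y_0+(y_1-y_0)k_t\big)\quad(t\le\sigma),\qquad
\Gamma_t=\Gamma_\sigma\,\rho^j_t/\rho^j_\sigma\quad(t>\sigma).
$$
The process $k$ enters here only when it is orthogonal to $M$. So $\Gamma$ is a
positive martingale and $\Gamma S$ is a local martingale, which gives
$$
V^{H^\ve}(x)\le E\big[\wt U(\Gamma_T)+\Gamma_TH^\ve\big]+x\Gamma_0 .
$$
The ratio $\Gamma_T/\rho^j$ stays in a fixed compact subset of $(0,\infty)$.
Almost surely $\Gamma_T/\rho^j-y_j\to0$, and $j=1_{A_\ve}$ for small $\ve$. By
dominated convergence and (\ref{ind}), the right-hand side tends to
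$\sum_iq_i\wt V^{H_i}(y_i)+x\sum_iq_iy_i$. This equals $v$, because
$x\sum_iq_iy_i=\sum_iq_ix_iy_i$ when $x_0=x_1$ or $y_0=y_1$.

Pointwise convergence of concave functions is locally uniform. Finally, by
(\ref{sand}) and the Inada conditions for $V^0$, the maximizers in (\ref{pool})
at a given $x$ stay bounded as the two functions range over $\cC_R$. So both
operations are continuous on $\cC_R$, and the last assertion follows.\qed

\medskip
{\bf Theorem 1.} Assume (A) and (B), and let $J\subset\R$ be a compact
interval.

a) If $|J|<p(U)$, then there are an integer $s\ge2$, a number $R$ and a ball
$\mathcal O$ in $C^s(J)$ such that every function in $\mathcal O$ is a uniform
limit on $J$ of value functions $V^H$ with $\|H\|_\infty\le R$.

b) If $|J|\ge p(U)$, then no such ball exists, for any $s$ and $R$.

\medskip
{\it Proof.} Part b) follows from (\ref{sym}). To prove a), let
$$
\cS=\mathcal U(\R,(0,\infty))\cap\bigcup_R\cC_R .
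$$
By Lemma 3 and (\ref{sand}) this family is saturated. It is itself invariant
under translations, and it contains the convolution of each $V^H$ with any
smooth compactly supported probability density.

We show that if $\cS$ does not separate two points at distance $p>0$, then $p$
is a period of $U$. By translation invariance there is $c>0$ with
$v''(\cdot+p)=cv''$ for all $v\in\cS$. Since $v'(\infty)=0$, we get
$v'(\cdot+p)=cv'$. Hence $c<1$, $v(\infty)$ is finite, and
$v(\cdot+p)=cv+d$ with $d=(1-c)v(\infty)$. By (\ref{sand}), $d$ does not depend
on $v$. Therefore $V^H(\cdot+p)=cV^H+d$ for all bounded $H$, that is,
$$
\wt V^H(y)+py=c\,\wt V^H(y/c)+d .
$$
For fixed $y$, consider the functionals $E\wt U(y\rho)+py$ and
$cE\wt U(y\rho/c)+d$ on $\mathcal M$, extended by $+\infty$ to $L^1$. They are
convex and, by Fatou's lemma, lower semicontinuous. By (\ref{dual}) they have
the same Fenchel transform, so they coincide. Thus the function
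$\psi(y)=\wt U(y)+py-c\wt U(y/c)-d$ satisfies
\begin{equation}\label{psi0}
E\psi(y\rho)=0,\qquad y>0,
\end{equation}
for every strictly positive $\rho\in\mathcal M$ with $E\wt U(\rho)<\infty$.

Fix such a $\rho=dQ/dP$. The process $N^Q=N-\int d\la N,\rho\ra_t/\rho_t$ is a
$Q$-local martingale orthogonal to $S$. Take $t<T$, $A\in F_t$ and $r\in(0,1)$.
Let $k$ be zero up to time $t$ and equal to $(N^Q-N^Q_t)/\ve$ afterwards,
stopped at the first time $\tau$ at which it reaches $\pm1$, or at $T$. Then
(\ref{psi0}) applies to $\rho(1+r1_Ak_T)$. By (B), $\tau\downarrow t$ and
$P(|k_T|=1)\to1$ as $\ve\to0$. Moreover, for $\zeta\in L^1(Q)$,
$$
E^Q(\zeta k_T)
=E^Q\Big[\big(E^Q(\zeta|F_\tau)-E^Q(\zeta|F_t)\big)k_T\Big]\to0 .
$$
On $\{|k_T|=1\}$, split $\psi(y\rho(1+r1_Ak_T))$ into its even and odd parts in
$k_T$. The odd part disappears in the limit, and dominated convergence gives
$$
E\Big[1_A\Big(\tfrac12\psi(y\rho(1+r))+\tfrac12\psi(y\rho(1-r))
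-\psi(y\rho)\Big)\Big]=0 .
$$
Since $t<T$ and $A\in F_t$ are arbitrary and martingales are continuous, the
expression in the inner brackets vanishes a.s. This holds simultaneously for
all rational $y$ and $r$, so the continuous function $\psi$ is affine. By
(\ref{psi0}), $\psi=0$, which means that $U(\cdot+p)=cU+d$.

Since $|J|<p(U)$, the family $\cS$ separates a neighbourhood of $J$, and
Proposition 1 applies. By Lemma 3 all the functions $u_k^i$ lie in one set
$\cC_{R_0}$. Take a smooth probability density $\varrho$, supported in
$[-2\delta,2\delta]$ and positive on $[-\delta,\delta]$, and put
$$
v_*=\sum_k\frac{\omega_k}2\int\varrho(h)\,(u_k^0+u_k^1)(\cdot+h)\,dh .
$$
By (\ref{sand}) this is the convolution of a locally bounded function with a
smooth kernel, so it is smooth. For $w\in C^s(J)$, formula (\ref{rep}) gives on
$J$
\begin{align*}
v_*+w=\sum_k\int\Big[&\big(\tfrac12\omega_k\varrho(h)+m_k(h)\big)u_k^1(\cdot+h)\\
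&+\big(\tfrac12\omega_k\varrho(h)-m_k(h)\big)u_k^0(\cdot+h)\Big]dh .
\end{align*}
If $\|w\|_{C^s(J)}$ is small, the coefficients are nonnegative, and their total
mass is one. So the right-hand side belongs to the closed convex set
$\cC_{R_0+2\delta}$.\qed

\medskip
{\bf Remark 1.} Incompleteness cannot be dropped. In a complete market
$V^H(x)=V^0(x+E^QH)$, so the functions $V^H$ form a one-parameter family for
every utility.

\section{The range of BSPDE (\ref{pde}) when the market price of risk varies}

Now let $H=0$ and let $D$ be the line or the half-line. Assume that
\begin{equation}\label{gr}
|\wt U(y)|\le C(y^m+y^{-m}),\qquad y>0,
\end{equation}
for some $C,m>0$. The filtration is generated by two independent Brownian
motions $W$ and $W^\perp$. There is one stock, with
$dS_t=\lambda_t\,dt+dW_t$, where $\lambda$ is bounded and predictable. Denote
the function (\ref{val}) by $V^\lambda$. We have
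$$
\wt U(y)\le\wt V^\lambda(y)\le E\wt U\big(y\,\mathcal E_T(-\lambda\cdot W)\big).
$$
So $\wt V^\lambda$ satisfies (\ref{gr}), with a constant that is uniform over
bounded sets of $\lambda$.

We build markets in two stages. Fix $t_0\in(0,T)$ and a uniformly bounded
countable family of processes $\lambda^k$, with value functions $V_k$. On
$[0,t_0]$ use a bounded $F^W$-predictable $\lambda$, and put
$Z=\mathcal E_{t_0}(-\lambda\cdot W)$. At time $t_0$ select an
$F_{t_0}$-measurable label $\ell$. On $[t_0,T]$ run the market $\lambda^\ell$,
driven by the increments of $(W,W^\perp)$ after $t_0$ and compressed to this
interval by Brownian scaling. The compression multiplies the bound on
$\lambda^\ell$ by $\sqrt{T/(T-t_0)}$ and does not change $V_\ell$.

\medskip
{\bf Lemma 4.} Let $V$ be the value function of the two-stage market.

a) If $\ell$ is $F^W_{t_0}$-measurable, then $\wt V(y)=E\wt V_\ell(yZ)$.

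b) If $\ell$ is $F^{W^\perp}_{t_0}$-measurable and $\lambda=0$ on $[0,t_0]$,
then $V(x)=EV_\ell(x)$.

\medskip
{\it Proof.} Conditioning on $F_{t_0}$ gives
$EU(X_T)\le EV_\ell(X_{t_0})$ for every wealth process. If $X_{t_0}$ takes
finitely many values, the right-hand side can be approached. Indeed, use almost
optimal strategies after $t_0$ for finitely many labels, and stop trading for
the others.

a) We have $V_\ell(X_{t_0})\le\wt V_\ell(yZ)+yZX_{t_0}$ and $E(ZX_{t_0})=X_0$,
which gives the inequality $\le$. Conversely, let $\zeta$ be
$F^W_{t_0}$-measurable with finitely many values in $D$. It is replicated from
the capital $E(Z\zeta)$, so $\wt V(y)\ge E[V_\ell(\zeta)-yZ\zeta]$. Let $\zeta$
maximize the integrand over the first $n$ rationals of $D$, and apply monotone
convergence.

b) On $[0,t_0]$ the bounded process $X$ remains a martingale if $W^\perp$ is
revealed at time $0$. So $E(X_{t_0}|\ell)=X_0$, and Jensen's inequality gives
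$\le$. The opposite inequality is obtained by not trading before $t_0$.\qed

\medskip
{\bf Theorem 2.} Assume (\ref{gr}), and let $J\subset D$ be a compact interval.

a) If $|J|<p(U)$, then there are an integer $s\ge2$, a number $R$, and a ball
$\mathcal O$ in $C^s(J)$, centred at a smooth function $V_*$ with $V_*''<0$,
with the following property. For each $F\in\mathcal O$ there is a predictable
$\lambda_F$ with $|\lambda_F|\le R$ and
$$
V^{\lambda_F}(x)=F(x)\qquad\text{for all }x\in J.
$$
The map $F\mapsto\lambda_F$ is continuous for convergence in
$dt\otimes dP$-measure.

b) If $|J|\ge p(U)$, then the functions $V^\lambda|_J$ contain no ball of
$C^s(J)$, for any $s$.

\medskip
{\it Proof.} Part b) follows from (\ref{sym}). For a) we work with conjugate
functions. Let $\cS$ consist of those functions $-\wt V^\lambda$ that belong to
$\mathcal U((0,\infty),D)$.

{\it The family $\cS$ is saturated.} For $t>0$ let $Z^t$ be a random variable
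such that $\log Z^t$ is normal with mean $-t/2$ and variance $t$. Put
$u_t(y)=-E\wt U(yZ^t)$. By (\ref{gr}) these functions are smooth, all their
derivatives have at most polynomial growth at $0$ and $\infty$, and
$$
u_t'(y)=E[Z^tI(yZ^t)],\qquad u_t''<0,\qquad
\partial_tu_t=\tfrac12y^2u_t'' .
$$
The range of $u_t'$ is $D$ by monotone convergence, and $u_t'\to I$ as $t\to0$.
Lemma 4 a), with a constant $\lambda$ in the first stage and $\lambda=0$ in the
second, shows that $u_t\in\cS$.

Take $\lambda=0$ in the first stage and a label with two values. Then
Lemma 4 a) shows that $\cS$ is closed under mixtures. Lemma 4 b) shows that it
is closed under pools, since $V=(1-q)V_0+qV_1$ means that
$-\wt V=(-\wt V_0)\pool_q(-\wt V_1)$. As $t_0$ may be arbitrarily small, both
operations preserve a strict bound $\|\lambda\|_\infty<R_0$. Hence, for finite
$\cS_0\subset\cS$, all elements of $[\cS_0]$ come from markets with a common
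bound on $\lambda$.

Now fix $h\ne0$. In the first stage use $\lambda=1$ until $\mathcal E(-W)$
reaches $e^h$, and $\lambda=0$ afterwards. The event $A$ that this level is
reached by $t_0$ has positive probability. Continue on $A$ with the market of a
given $v\in\cS$, and on $A^c$ with that of $u_1$. This produces the element
$$
P(A)\,v(e^hy)+E[1_{A^c}u_1(yZ)]
$$
of $\cS$. Subtracting two such elements, we see that $\cL$ is invariant under
$\vt_h$.

{\it Some ratio $v''/u''$ is not constant.} Suppose otherwise, and put $u=u_1$.
Then $\phi''$ is a multiple of $u''$ for each $\phi\in\cL$. So $\cL$ is
finite-dimensional and $\overline\cL=\cL$. The function
$a=y^2u''=2\partial_tu_t|_{t=1}$ belongs to $\cL$, so $y^2a''=ka$ for some
constant $k$. Since $a$ has no zeros, this Euler equation gives
$a=c_1y^{r_1}+c_2y^{r_2}$, where $r_1,r_2$ are real roots of $r(r-1)=k$.

Assume that $r_1<r_2$ and $c_1c_2\ne0$. By invariance both $y^{r_i}$ lie in
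$\cL$. Their second derivatives $ky^{r_i-2}$ are multiples of $u''$ only if
$k=0$, that is, $r_1=0$ and $r_2=1$. Lemma 1 a) with $\phi=\chi=y$ then gives
$1/u''=y^2/(c_1+c_2y)\in\cL$. But the second derivative of this function,
$2c_1^2/(c_1+c_2y)^3$, is not a multiple of $u''$.

Therefore $u''$ is a multiple of a single power. All $u_t'$, and hence $I$, lie
in the span of $u'$ and $1$. So $I$ is an affine function of a power of $y$ or
of $\log y$. Since its range is $D$, the utility is classical, contrary to
$p(U)>0$.

A non-constant ratio is strictly monotone on some interval. By Lemma 1 b) and
invariance, the restriction of $\cL$ to any interval is therefore
infinite-dimensional.

{\it Separation.} Suppose that $v''(\mu y_0)=cv''(y_0)$ for all $v\in\cS$,
where $\mu\ne1$. By invariance, $\phi''(\mu y)=c\phi''(y)$ for all
$\phi\in\overline\cL$ and all $y$. So
$$
\mathcal T\phi(y):=\phi(\mu y)-c\mu^2\phi(y)
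$$
is affine for all $\phi\in\overline\cL$, and
$\cL_0=\{\phi\in\cL:\mathcal T\phi=0\}$ has codimension at most two in $\cL$.
For $\phi,\chi\in\cL_0$ and $u\in\cS$, Lemma 1 a) shows that
$$
\mathcal T\Big(\frac{\phi'\chi'}{u''}\Big)(y)
=c\mu^2\phi'(y)\chi'(y)\Big(\frac c{u''(\mu y)}-\frac1{u''(y)}\Big)
$$
is affine. If the last factor were nonzero on an interval, we could fix
$\chi\in\cL_0$ with $\chi'\ne0$ on a subinterval. There the derivatives of all
$\phi\in\cL_0$ would lie in a two-dimensional space, which is impossible. Hence
$u''(\mu y)=cu''(y)$ for all $u\in\cS$ and all $y$.

Integrating this for $u=u_t$ and letting $t\to0$, we get
$I(\mu y)=\gamma(I(y))$, where $\gamma$ is an increasing affine map of $D$ onto
itself. As $U'\circ\gamma=\mu U'$, the map $\gamma$ has no fixed point in $D$.
So $\gamma=\vt_p$ on $D$, and $p\ne0$ is a period of $U$. Moreover,
$u_1'(\mu y_0)=\gamma(u_1'(y_0))$.

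Choose a compact interval $J_0\subset D$ containing $J$ in its interior, with
$|J_0|<p(U)$. We have shown that $\cS$ separates a neighbourhood of
$\wt J=(u_1')^{-1}(J_0)$.

{\it Construction of the markets.} Apply Proposition 1 to $\wt J$. In the first
stage take $t_0=T/2$ and $\lambda=t_0^{-1/2}$, so that $Z$ has the law of
$Z^1$. Let $\varrho$ be the Gaussian density of $h=\log Z$, and fix
$\ve\in(0,1)$. Given $w\in C^s(\wt J)$, select the second stage, conditionally
on $h$, as follows:
\begin{align*}
\text{the market }\lambda=0&\quad\text{with probability }1-\ve,\\
\text{the market of }u_k^1&\quad\text{with probability }
\tfrac12\ve\omega_k+m_k(h)/\varrho(h),\\
\text{the market of }u_k^0&\quad\text{with probability }
\tfrac12\ve\omega_k-m_k(h)/\varrho(h).
\end{align*}
These numbers are nonnegative when $w$ is small. We draw the label by applying
its quantile function to a uniform variable built from
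$W_{t_0/2}-\frac12W_{t_0}$, which is independent of $h$. The label is then
$F^W_{t_0}$-measurable, and it is continuous in probability as a function of
$w$. The resulting processes $\lambda$ are uniformly bounded. By Lemma 4 a) and
(\ref{rep}),
\begin{equation}\label{exact}
-\wt V^\lambda=v_*+w\quad\text{on }\wt J,\qquad
v_*(y)=(1-\ve)u_1(y)+\ve E\bar u(yZ),
\end{equation}
where $\bar u=\frac12\sum_k\omega_k(u_k^0+u_k^1)$ is concave and of polynomial
growth. So $v_*$ is smooth and $v_*''<0$. We fix $\ve$ so small that $J$ lies
in the interior of $v_*'(\wt J)$.

It remains to return to the wealth variable. Let
$V_*(x)=\min_y(xy-v_*(y))$. This function is smooth, with $V_*''<0$, on a
compact interval $J_1$ containing $v_*'(\wt J)$ in its interior. For $F$ near
$V_*$ in $C^s(J)$, extend $F-V_*$ to $J_1$ by a bounded linear operator. Then
$F''<0$ on $J_1$, $F'(J_1)\supset\wt J$, and $F'(J)$ lies in the interior of
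$\wt J$. The function $F^*(y)=\min_{x\in J_1}(xy-F(x))$ has derivative
$(F')^{-1}$ on $\wt J$, so it depends continuously on $F$ in $C^s(\wt J)$.

Let $\lambda_F$ be the process given by (\ref{exact}) for $w=F^*-v_*$. For
$x\in J$, the convex function $y\mapsto\wt V^{\lambda_F}(y)+xy$ has a critical
point at $F'(x)$, where it equals $F(x)$. Its minimum is $V^{\lambda_F}(x)$, so
$V^{\lambda_F}(x)=F(x)$.\qed

\medskip
{\bf Remark 2.} Theorem 2 applies, for example, to $I(y)=y^{-1}+y^{-2}$, with
any $J$. In complete markets the value functions of this utility are analytic
and form a two-parameter family. With one non-traded Brownian motion, two of
them can agree on one half of $J$ and differ on the other.

\medskip
The ball in Theorem 2 may be small. For portfolios no smallness is needed.

\medskip
{\bf Corollary.} Assume (\ref{gr}) and $|J|<p(U)$. Then there are $s$ and $R$
such that for every $\beta\in C^s(J)$ one can find a market with
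$|\lambda|\le R$ and a time $t_0>0$ with the following property. For each
initial capital $x\in J$, the optimal wealth on $[0,t_0]$, i.e.\ the maximizer
of $EV(t_0,X_{t_0})$, exists and is unique. Its strategy is continuous on
$[0,t_0)$ and satisfies $\pi_0(x)=\beta(x)$.

\medskip
{\it Proof.} Apply Theorem 2 to an interval $J'$ containing $J$ in its
interior, with $|J'|<p(U)$. Extend $\beta$ to a $C^s$ function supported in the
interior of $J'$. For small $\ve$ define $F_\ve$ on $J'$ by
$$
F_\ve'(x+\ve\beta(x))=V_*'(x-\ve\beta(x)),
$$
with $F_\ve=V_*$ at the left endpoint. Then $F_\ve\to V_*$ in $C^s(J')$. So for
small $\ve$ there are value functions $V_1,V_{-1}$ equal on $J'$ to $F_\ve$ and
$V_*$ respectively. Form the two-stage market with $\lambda=0$ on $[0,t_0]$ and
$\ell=\operatorname{sign}W_{t_0}$. In it $V(t_0,\cdot)=V_\ell$.

For $x\in J$ put $\zeta=x+\ve\beta(x)\ell$. The derivative $y=V_\ell'(\zeta)$
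is not random, and
$$
V_\ell(X_{t_0})\le V_\ell(\zeta)+y(X_{t_0}-\zeta),
$$
with equality only where $X_{t_0}=\zeta$. Since $EX_{t_0}=x=E\zeta$, the unique
maximizer is $X_t=E(\zeta|F_t)$. If $\mathsf n$ denotes the standard normal
density, its strategy is
$$
\pi_t(x)=\frac{2\ve\beta(x)}{\sqrt{t_0-t}}\,
\mathsf n\Big(\frac{W_t}{\sqrt{t_0-t}}\Big).
$$
Take $t_0=(2\ve\,\mathsf n(0))^2$. For small $\ve$ we have $t_0\le T/2$, so the
bound on $\lambda$ does not depend on $\beta$.\qed

\section{Finite-dimensional reductions of BSPDE (\ref{pde})}

Let $|J|<p(U)$, and let $s$, $R$ and $\mathcal O$ be given by Theorem 1 or by
Theorem 2. In the first case let $\mathcal D=\{H:\|H\|_\infty\le R\}$, with the
norm topology. In the second case let
$\mathcal D=\{\lambda:|\lambda|\le R\}$, with convergence in measure. We write
$V^\alpha$ for the value function of $\alpha\in\mathcal D$.

\medskip
{\bf Theorem 3.} Let the assumptions of Theorem 1 a) or of Theorem 2 a) hold.

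a) For any distinct $x_1,\dots,x_n\in J$, the set of vectors
$(V^\alpha(x_1),\dots,V^\alpha(x_n))$, $\alpha\in\mathcal D$, has nonempty
interior in $\R^n$. Consequently, there are no $m$ and no map
$\xi:\mathcal D\to\R^m$ such that $V^\alpha(x)=G(x,\xi(\alpha))$ on
$J\times\mathcal D$ with all $G(x,\cdot)$ locally Lipschitz.

b) There is $c>0$ with the following property. For every $n\ge1$ and every
continuous map $\xi:\mathcal D\to\R^n$, there are
$\alpha,\alpha'\in\mathcal D$ with $\xi(\alpha)=\xi(\alpha')$ such that the
oscillation of $V^\alpha-V^{\alpha'}$ on $J$ is at least $4cn^{-s}$.
Consequently, for every function $G$,
$$
\sup_{\alpha\in\mathcal D}\ \sup_{x\in J}
\big|V^\alpha(x)-G(x,\xi(\alpha))\big|\ge cn^{-s}.
$$

{\it Proof.} We first prove a lifting property. Let $\Sigma$ be a compact
metric space, let $a\mapsto F_a$ be a continuous map of $\Sigma$ into
$\mathcal O$, and let $\ve>0$. Then there is a continuous map
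$a\mapsto\alpha_a\in\mathcal D$ with
\begin{equation}\label{lift}
\sup_{a\in\Sigma}\ \sup_J|V^{\alpha_a}-F_a|\le\ve .
\end{equation}
In the second setting this is part of Theorem 2.

In the first setting, let $\mathcal G$ be the uniform closure of the maps
$a\mapsto V^{H_a}|_J$, where $a\mapsto H_a\in\mathcal D$ is continuous. It
contains the constant maps with values in $\mathcal O$. By (\ref{sand}),
concavity and the inequality $V^H(x)\le V^{H'}(x+\|H-H'\|_\infty)$, the map
$H\mapsto V^H|_J$ is Lipschitz on $\mathcal D$. The events in Lemma 3 do not
depend on the endowments, so the convergence there is uniform over compact
families. Hence $\mathcal G$ is convex.

It is also stable under convex combinations with a continuous weight
$q:\Sigma\to[0,1]$. Indeed, put $q_j=\min(1,(mq-j)^+)$ for $0\le j<m$. These
functions have average $q$, and at each $a$ at most one of them is different
from $0$ and $1$. So, for continuous families $H_a^0,H_a^1$, the element
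$$
a\mapsto\frac1m\sum_{j<m}V^{(1-q_j(a))H_a^0+q_j(a)H_a^1}
$$
of $\mathcal G$ is within $C/m$ of $(1-q(a))V^{H_a^0}+q(a)V^{H_a^1}$. By
induction, $\mathcal G$ contains all finite convex combinations of elements of
$\mathcal O$ with positive continuous weights. By a partition of unity these
approximate $a\mapsto F_a$, which proves (\ref{lift}).

Let $F_*$ be the centre of $\mathcal O$.

a) Take smooth $\phi_i$ with $\phi_i(x_j)=\delta_{ij}$. Let $\Sigma$ be the
closed ball in $\R^n$ of a small radius $r$ centred at $0$, and put
$F_a=F_*+\sum_ia_i\phi_i$. By (\ref{lift}) with small $\ve$, the continuous map
$a\mapsto(V^{\alpha_a}(x_i)-F_*(x_i))_{i\le n}$ is within $r/2$ of the
identity. By Brouwer's theorem its range contains the ball of radius $r/2$. For
the last assertion take $n=m+1$, and recall that a locally Lipschitz image of
$\R^m$ in $\R^{m+1}$ has measure zero.

b) We follow the argument of DeVore, Howard and Micchelli \cite{DHM} for
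nonlinear widths. Rescaling one bump function, we find $\phi_0,\dots,\phi_n$
with disjoint supports in the interior of $J$ and with height $4cn^{-s}$, such
that $F_a=F_*+\sum_ia_i\phi_i\in\mathcal O$ whenever $\max_i|a_i|\le1$. Here
$c$ does not depend on $n$. Apply (\ref{lift}) with
$\Sigma=\{a\in\R^{n+1}:\max_i|a_i|=1\}$ and $\ve=cn^{-s}$. By the Borsuk--Ulam
theorem, $\xi(\alpha_a)=\xi(\alpha_{-a})$ for some $a\in\Sigma$. The
oscillation of $F_a-F_{-a}$ is at least $8cn^{-s}$. So that of
$V^{\alpha_a}-V^{\alpha_{-a}}$ is at least $4cn^{-s}$.\qed

\medskip
{\bf Remark 3.} Every non-classical utility has an interval with $|J|<p(U)$.
So Theorem 3, applied at $t=0$, excludes (\ref{fdr}) in both settings whenever
$G$ is locally Lipschitz in $\xi$, or the initial value of the BSDE system is
continuous in the data. The two value functions in b) have different
derivatives. Hence such a continuous initial value cannot determine the
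decoupling field (\ref{dec}) either. For classical utilities (\ref{fdr}) holds
with $n=1$ and $G$ affine in $\xi$.

\medskip
{\bf Remark 4.} It matters that $G$ does not change with the data. In a single
Markovian model $V(t,x)$ is a function of $(t,x)$ and finitely many factors,
but finding this function amounts to solving the Bellman equation. We do not
determine the smallest possible $s$, which in our proofs depends on $U$, on $J$
and, in Theorem 1, on the market. We also leave open whether the whole ball in
Theorem 1 can be attained without passing to the closure.

\end{document}
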